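# The Worst-Case Communication Savings of Event-Based ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the event-based ADMM of Er, Trimpe and Muehlebach, in which a node transmits only if its variable has moved by more than a threshold. The method has an accelerated convergence rate and saves 35% or more of the messages in experiments, but its analysis does not bound the number of messages. We determine the saving that can be guaranteed, without over-relaxation and for a server threshold of at most half the agents' threshold. For $L$-smooth, $m$-strongly convex objectives and a step-size $\sqrt{mL}\le\rho\le L$, the worst-case long-run fraction of saved messages is $\Theta(\sqrt{\rho/L})$. At the accelerated step-size this equals $\Theta(\kappa^{-1/4})$, where $\kappa=L/m$. A constant saving can therefore be guaranteed only by giving up acceleration. The negative result comes from a quadratic problem with two agents in three dimensions, on which rare skipped messages sustain an oscillation that triggers all the others. The same problem defeats every sufficiently small nonincreasing threshold schedule. The matching guarantee holds for all smooth convex local objectives.

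## 1 Introduction

In distributed learning, several agents fit a common model to data that they keep locally. Exchanging model parameters is often the dominant cost. Event-based communication aims to lower this cost with a simple rule, known as send-on-delta (Miskowicz, 2006): a node stays silent while its variable is close to the value that it last sent.

Er et al. (2024) combine this rule with the Alternating Direction Method of Multipliers (ADMM). They treat outdated values as bounded disturbances and prove accelerated linear convergence to a neighborhood of the solution. This quantifies what the thresholds cost in accuracy. What they gain in communication is measured in experiments, and it is natural to ask for a theorem that guarantees this gain.

There is reason to expect one. ADMM contracts, so its increments eventually fall below any fixed threshold. However, each skipped message disturbs the iteration and may cause further transmissions. We show that a single skipped message can sustain an order of $\kappa^{1/4}$ rounds of full communication, over and over, and that this is the worst that can happen. Like Er et al., we view the algorithm as a dynamical system. Our example has to follow the actual trigger decisions, since these generate the disturbance.

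**Related Work:** A first line of work censors the messages of ADMM (Liu et al., 2019; Li et al., 2019a; Zhang et al., 2023). It establishes convergence under decaying thresholds and evaluates the savings numerically. Er et al. (2024), our closest reference, treat fixed thresholds and obtain explicit accelerated rates. We are not aware of an earlier worst-case bound, in either direction, on the fraction of messages that event-based ADMM saves.

A second line of work proves savings for gradient methods. Chen et al. (2018) show that agents with comparatively small smoothness constants skip a fixed fraction of their uploads, at an iteration complexity that is linear in $\kappa$. Li et al. (2019b) obtain savings for censored stochastic gradient descent and point out that such results are missing for primal-dual methods. Lower bounds for distributed optimization (Arjevani & Shamir, 2015; Scaman et al., 2017) count rounds rather than the messages skipped within them.

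A third line of work concerns oscillations. Send-on-delta sampling can cause limit cycles in feedback loops (Beschi et al., 2012; De la Sen et al., 2012), and acceleration is known to amplify errors in gradient methods (Devolder et al., 2014). Our example builds on the slow spiraling of Douglas–Rachford splitting between two nearly parallel subspaces (Bauschke et al., 2014). Our guarantee uses descent estimates in the spirit of Davis & Yin (2017) and Themelis & Patrinos (2020), whose monotone merit functions require $\rho$ of order at least $L$. Defining a storage function through an optimization over trajectories goes back to Willems (1972).

**Contributions:**

**(i)** We construct a quadratic problem on which event-based ADMM saves a fraction $O(\sqrt{\rho/L})$ of the messages, over every time horizon. It does not depend on the thresholds and covers fixed as well as diminishing schedules.

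**(ii)** We show that stopping early does not help on this problem. Reaching any sufficiently high accuracy takes at least 99% of the messages that standard ADMM needs.

**(iii)** We prove a matching guarantee with explicit constants. It holds for any number of agents, any convex regularizer and any fixed thresholds, and it needs no strong convexity.

**Outline:** Sec. 2 recalls the algorithm and states the resulting law. Sec. 3 introduces the example, and Sec. 4 presents the two main theorems. The dynamics of the example are derived in App. A, and the theorems are proved in App. B and App. C.

## 2 Event-Based Learning and Its Communication Load

The consensus problem with $N$ agents and a server reads
$$\min\ \sum_{i=1}^N f^i(x^i)+g(z)\quad\text{subject to } x^i=z,\quad i=1,\dots,N.$$

**Assumption 2.1.** Each $f^i:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, $g$ is proper, closed and convex, and $\sum_i f^i+g$ has a minimizer $z_*$.

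We analyze Alg. 1 of Er et al. (2024) with their vanilla trigger and relaxation parameter $\alpha=1$, as in their Cor. 2.2. The links are reliable, so their resets against packet drops are omitted. Hats denote the last transmitted values. Round $k\ge1$ has two steps.

**i) Agents.** Agent $i$ computes
$$x^i_k=\arg\min_x f^i(x)+\tfrac\rho2|x-\hat z_{k-1}+u^i_{k-1}|^2,\qquad d^i_k=x^i_k+u^i_{k-1}.$$
If $|d^i_k-\hat d^i_{k-1}|>\Delta^d_k$, it transmits and $\hat d^i_k=d^i_k$. Otherwise $\hat d^i_k=\hat d^i_{k-1}$.

**ii) Server.** The server computes
$$z_k=\arg\min_z g(z)+\tfrac{N\rho}2\Big|z-\tfrac1N\sum_i\hat d^i_k\Big|^2.$$
If $|z_k-\hat z_{k-1}|>\Delta^z_k$, it transmits to all agents and $\hat z_k=z_k$. Otherwise $\hat z_k=\hat z_{k-1}$. The agents then set $u^i_k=d^i_k-\hat z_k$.

In round $0$ the vectors $d^i_0$ are given and every node transmits. We write
$$\|d\|^2=\frac1N\sum_i|d^i|^2,\qquad d^i_*=z_*-\frac{\nabla f^i(z_*)}{\rho},\qquad R=\|d_0-d_*\|.$$

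A round of standard ADMM uses $2N$ messages. Let $N\sigma_k$ be the number that are skipped in round $k$. Thus $\sigma_k$ is the fraction of silent agents, plus one if the server is silent. The *saving* after $K$ rounds is
$$s_K=\frac1{2K}\sum_{k=1}^K\sigma_k,$$
and $1-s_K$ is the communication load reported by Er et al.

Fix $N$, $m$, $L$, $\rho$ and constant thresholds. Let $s_*$ be the infimum of $\liminf_{K}s_K$ over all dimensions, initial states and problems that satisfy Assumption 2.1 with $m$-strongly convex $f^i$. The following law is a consequence of Thm. 4.1 and Thm. 4.2.

**Corollary 2.2.** *Let $N$ be even, $\Delta^d>0$ and $0\le\Delta^z\le\Delta^d/2$. Let $\kappa=L/m$ and $\rho=\kappa^\epsilon\sqrt{mL}$ with $\epsilon\in[0,1/2]$. Then, for an absolute constant $C$,*
$$\tfrac1{53}\,\kappa^{-\frac14+\frac\epsilon2}\le s_*\le C\,\kappa^{-\frac14+\frac\epsilon2}.$$

For this step-size, Er et al. (2024, Thm. 4.1) prove the convergence rate $1-1/(4\kappa^{1/2+\epsilon})$. Its order is attained by $f^i(x)=m|x|^2/2$. A speed-up by a factor $q$ over gradient descent therefore leaves a guaranteed saving of order exactly $1/\sqrt q$. The condition on the thresholds includes the ratios $\Delta^z/\Delta^d=0.1$ and $0.01$ of their MNIST and CIFAR-10 experiments.

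## 3 Event-Based ADMM as a Self-Excited Oscillator

The example has two agents and lives in $\mathbb R^3$. Let $\beta>0$ be a small absolute constant, and set
$$\theta=\sqrt{\rho/L},\qquad \mu=\theta^2/\beta^3,$$
$$\Theta=\theta I+\mu\begin{pmatrix}0&\beta\\ \beta&-1/100\end{pmatrix},\qquad \Gamma=\operatorname{diag}(\gamma_1,\gamma_2)=\operatorname{diag}(4\theta^2,\,4\theta^2+\mu).$$
With $\Theta_i$ denoting the $i$-th column of $\Theta$, we define
$$f^i(x)=\frac\rho2\,x^\top(J_i^{-1}-I)x,\qquad J_i=\begin{pmatrix}I-\Gamma&\sqrt2\,\Theta_i\\ \sqrt2\,\Theta_i^\top&\gamma_i\end{pmatrix},\qquad i=1,2.\tag{1}$$
The function $g$ is the indicator of the plane on which the third coordinate vanishes. Hence $z_*=0$ and $d_*=0$. Agent $i$ applies the matrix $J_i$, and the server projects onto the plane.

We introduce $a_k,b_k,h_k,e_k\in\mathbb R^2$ by
$$d^1_k=(a_k+h_k,\sqrt2\,b_{k,1}),\qquad d^2_k=(a_k-h_k,\sqrt2\,b_{k,2}),\qquad \hat z_k=(a_k+e_k,0).$$
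The disturbance $e_k$ vanishes if every node transmits in round $k$. With the imaginary unit $\mathrm j$, the state $\xi_k=a_k+\mathrm jb_k\in\mathbb C^2$ obeys
$$\xi_{k+1}=e^{\mathrm j\theta}\Big(\xi_k+\mu M\xi_k+e_k+O(\theta^2|\xi_k|)\Big),\qquad M=\begin{pmatrix}0&\mathrm j\beta\\ \mathrm j\beta&-\omega\end{pmatrix},\quad \omega=1+\frac{\mathrm j}{100},\tag{2}$$
under the conditions of Lemma A.3.

Informally, (2) describes two coupled oscillators. They turn by the angle $\theta$ per round and lose a fraction of order $\theta^2$ of their amplitude. The first drives the second at a phase shift of about a quarter period. As a result, $z_k$ travels along a thin ellipse around $z_*$ and never comes to rest.

The variable of agent 2 has its lowest speed once per half period, and it first falls below the threshold there. The detuning $1/100$ places this moment just after the tip of the ellipse, where $z_k$ is already approaching $z_*$. An outdated value therefore pushes $z_k$ outward, which increases the amplitude by a fraction of order $\theta$. One skip thus compensates for an order of $1/\theta$ rounds of damping.

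## 4 Communication Analysis

The first theorem makes this mechanism rigorous. Its proof is given in App. B.

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $N$ be even, $R>0$, $\rho\ge\sqrt{mL}$ and $\theta=\sqrt{\rho/L}\le c$. There is a problem with $m$-strongly convex, $L$-smooth quadratics $f^i$ on $\mathbb R^3$, started from $d_0=0$ with $\|d_0-d_*\|=R$, such that for all thresholds with*
$$c\,\theta R\ge\Delta^d_0\ge\Delta^d_1\ge\dots>0,\qquad 0\le\Delta^z_k\le\Delta^d_k/2,\tag{3}$$
*the following statements hold.*

*(a) $s_K\le C\theta$ for every $K\ge1$.*

*(b) $|z_k-z_*|\ge\Delta^d_k/(2\theta)$ for every $k\ge0$.*

*(c) For every $\varepsilon\in(0,\varepsilon_0]$, reaching $|z_k-z_*|\le\varepsilon R$ takes at least 99% of the messages that ADMM with full communication and the same $\rho$ needs.*

*The function $g$ is the indicator of a plane. If $N$ is a multiple of four, one can take $g=0$.*

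The second theorem shows that no problem is worse by more than a constant factor. Its proof is given in App. C.

**Theorem 4.2.** *Let Assumption 2.1 hold, let $\rho>0$, and let the thresholds be constant with $\Delta=\max\{\Delta^d,\Delta^z\}>0$. Then, for every $K\ge1$,*
$$s_K\ge\frac1{12\sqrt{L/\rho}+41}-\frac{R}{2K\Delta}.$$

Several consequences are worth noting.

**(i)** Cor. 2.2 follows since $\theta=\kappa^{-1/4+\epsilon/2}\le1$. The lower bound is Thm. 4.2. The upper bound is Thm. 4.1(a) with $R=\Delta^d/(c\theta)$ if $\theta\le c$, and it follows from $s_*\le1$ otherwise.

**(ii)** Over a fixed horizon, a small saving is easily forced by starting far from the solution. Thm. 4.1(a) holds for all horizons at once, so it includes the steady state. The thresholds may even be chosen with full knowledge of the problem and the trajectory.

**(iii)** Some bound on $\Delta^d_0$ is needed, because with very large thresholds nothing is ever sent. The error bound of Er et al. has a floor of order $\kappa^{1+\epsilon}\Delta$. For large $\kappa$, the bound $c\theta R$ in (3) admits every threshold for which this floor lies below the initial error.

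**(iv)** Er et al. obtain exact convergence from the schedule $\Delta_k=\Delta_0/(k+1)^t$. One might hope that this costs many rounds but few messages. Under (3), parts (a) and (b) show that it costs $\Omega(\varepsilon^{-1/t})$ messages on our problem, whereas full communication needs $O(\log(1/\varepsilon))$.

**(v)** Thm. 4.2 rests on a storage function that is globally Lipschitz. The effect of a skipped message is then bounded independently of the state, which is why $m$ does not enter the bound.

## 5 Conclusion

We determined the worst-case long-run saving of event-based ADMM up to absolute constants, for all step-sizes between the accelerated choice $\sqrt{mL}$ and the conservative choice $L$. The saving is always positive, but it vanishes like $\kappa^{-1/4}$ under acceleration. For the threshold ratios considered here, the accelerated rate of Er et al. thus cannot be supplemented by a guaranteed constant saving.

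**Limitations:** The constants in Thm. 4.1 are not optimized and require a very large ratio $L/\rho$. The theorem concerns the worst case and does not contradict the savings observed in experiments. It does not cover $\Delta^z>\Delta^d/2$, in particular the equal thresholds in the regression experiments of Er et al. There Thm. 4.2 remains valid, but we do not know whether it is sharp. Over-relaxation, randomized triggers and packet drops are not treated.

**Discussion:** The send-on-delta rule tests how large a change is. In the example, the harm comes from the direction of the suppressed changes, which always point toward the solution. A trigger that also responds to direction may admit a better guarantee at the accelerated rate.

## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185, 2014.
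- Beschi, M., Dormido, S., Sanchez, J., and Visioli, A. Characterization of symmetric send-on-delta PI controllers. *J. Process Control*, 22, 2012.
- Chen, T., Giannakis, G. B., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.
- Davis, D. and Yin, W. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.*, 42, 2017.
- De la Sen, M., Soto, J. C., and Ibeas, A. Stability and limit oscillations of a control event-based sampling criterion. *J. Appl. Math.*, 684292, 2012.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.
- Eckstein, J. and Bertsekas, D. P. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55, 1992.
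- Er, G. D., Trimpe, S., and Muehlebach, M. Distributed event-based learning via ADMM. arXiv:2405.10618, 2024.
- Li, W., Liu, Y., Tian, Z., and Ling, Q. Communication-censored linearized ADMM for decentralized consensus optimization. arXiv:1909.06724, 2019a.
- Li, W., Chen, T., Li, L., Wu, Z., and Ling, Q. Communication-censored distributed stochastic gradient descent. arXiv:1909.03631, 2019b.
- Liu, Y., Xu, W., Wu, G., Tian, Z., and Ling, Q. Communication-censored ADMM for decentralized consensus optimization. *IEEE Trans. Signal Process.*, 67, 2019.
- Miskowicz, M. Send-on-delta concept: An event-based data reporting strategy. *Sensors*, 6, 2006.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- Themelis, A. and Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30, 2020.
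- Willems, J. C. Dissipative dynamical systems, part I: General theory. *Arch. Ration. Mech. Anal.*, 45, 1972.
- Zhang, Z., Yang, S., and Xu, W. Decentralized ADMM with compressed and event-triggered communication. arXiv:2301.09981, 2023.

## A Derivation of the Oscillator Dynamics

In App. A and App. B we first fix $\beta$ sufficiently small, and then take $\theta$ sufficiently small depending on $\beta$. In particular, $\theta^2\le\mu\le\theta$. The constants in $O(\cdot)$ are absolute, and those in $O_\beta(\cdot)$ depend only on $\beta$. The symbol $o(\cdot)$ refers to $\theta\to0$ with $\beta$ fixed. All estimates are uniform in the round and in the thresholds.

**Lemma A.1.** *If $\rho\ge\sqrt{mL}$, the functions in (1) are $m$-strongly convex and $L$-smooth.*

*Proof.* Consider $J_i-\theta^2I$ and $(1-\theta^2)I-J_i$. In each of them, one diagonal block is at least $3\theta^2I$ and the other is at least $(1-o(1))I$. The off-diagonal block has squared norm $2|\Theta_i|^2=(2+o(1))\theta^2$. Both matrices are therefore positive definite, by a Schur complement. It follows that the eigenvalues of $\rho(J_i^{-1}-I)$ lie in $[\rho\theta^2,\rho/\theta^2]=[\rho^2/L,L]\subseteq[m,L]$. ∎

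Next we separate amplitude, phase and shape. For $|\xi_2|<3\beta|\xi_1|$, define $r>0$, $\phi$ and $w=X+\mathrm jY$ by
$$S=\xi_1\sqrt{1-\xi_2^2/\xi_1^2}=\frac r\beta\,e^{\mathrm j\phi},\qquad w=\frac{\xi_2}{\beta S},$$
with the principal square root. When no round is specified, the subscripts $1,2$ denote components. We have $S^2=\xi_1^2-\xi_2^2$ and
$$\xi_1=S\sqrt{1+\beta^2w^2},\qquad \xi_2=r\,w\,e^{\mathrm j\phi}.\tag{4}$$
We only use these coordinates for $|w|\le2$, where $|\xi|=(1+O(\beta^2))\,r/\beta$.

**Lemma A.2.** *Let $\xi=a+\mathrm jb$ satisfy $|w|\le2$, and let $Q=|b|^2+2a_2^2$. Then*
$$Q=H+(r/\beta)^2\sin^2\phi,\qquad H=r^2\eta(w),\tag{5}$$
*where $\eta$ and its gradient agree with those of $2X^2+Y^2$ up to $O(\beta^2)$. Moreover, $\min\{|a|,|b|\}\ge r\,(Y-O(\beta^2))$.*

*Proof.* We insert $2a_i^2=|\xi_i|^2+\operatorname{Re}\xi_i^2$ into $Q=|\xi|^2-a_1^2+a_2^2$ and obtain
$$Q=\tfrac12|\xi_1|^2+\tfrac32|\xi_2|^2-\tfrac12|S|^2\cos2\phi.$$
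This is (5) with
$$\eta(w)=\frac{|1+\beta^2w^2|-1}{2\beta^2}+\frac32|w|^2.$$
The first term and its gradient agree with those of $(X^2-Y^2)/2$ up to $O(\beta^2)$. Finally,
$$|\xi|\min\{|a|,|b|\}\ge|a_1b_2-a_2b_1|=|\operatorname{Im}(\bar\xi_1\xi_2)|\ge r|S|\,(Y-O(\beta^2)).\qquad∎$$

**Lemma A.3.** *Let $D=\operatorname{diag}(1,-1)$. Suppose that $|w_k|\le2$, $|e_k|\le\theta|\xi_k|$ and*
$$|h_k+\theta Db_k|\le\mu|\xi_k|.\tag{6}$$
*Then (2) holds, (6) holds for $k+1$, and*
$$d^i_{k+1}-d^i_k=\big(e_k-\theta b_k,\ \sqrt2\,\theta a_{k,i}\big)+O_\beta(\theta^2r_k).\tag{7}$$
*If $e_k=0$, then*
$$\begin{aligned}X_{k+1}-X_k&=\mu\,[\,-X_k+Y_k/100+O(\beta^2)\,],\\ Y_{k+1}-Y_k&=\mu\,[\,1-Y_k-X_k/100+O(\beta^2)\,],\\ \log(r_{k+1}/r_k)&=\mu\beta^2\,[\,X_k^2-Y_k^2-X_kY_k/50+O(\beta)\,].\end{aligned}\tag{8}$$
*If instead $e_k=\nu\theta b_k+o(\theta r_k)$ with $\nu\in\{1/2,1\}$, and $\sin\phi_k=o(1)$, then*
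$$X_{k+1}-X_k=\nu\theta\,[\,Y_k+O(\beta^2)\,],\qquad Y_{k+1}-Y_k=O(\beta^2\theta),\qquad \log(r_{k+1}/r_k)=o(\theta).\tag{9}$$
*In both cases the phase advances by an angle in $[\theta/2,2\theta]$.*

*Proof.* The agents' update is $d^i_{k+1}=d^i_k-\hat z_k+J_i(2\hat z_k-d^i_k)$. In the variables of Sec. 3, it reads
$$\begin{aligned}a_{k+1}&=a_k+e_k-\Gamma(a_k+2e_k)-\Theta b_k,\\ b_{k+1,i}&=(1-\gamma_i)b_{k,i}+\Theta_i^\top\big(a_k+2e_k+(-1)^ih_k\big),\\ h_{k+1}&=\Gamma h_k-\Theta Db_k.\end{aligned}$$
Both $e_k$ and $h_k$ are $O(\theta|\xi_k|)$, so
$$\xi_{k+1}=(I+\mathrm j\Theta-\Gamma)\xi_k+e_k+O(\theta^2|\xi_k|).$$
Since $\mathrm j\Theta-\Gamma=(\mathrm j\theta-4\theta^2)I+\mu M$, this gives (2). Next,
$$h_{k+1}+\theta Db_{k+1}=\Gamma h_k-(\Theta-\theta I)Db_k+\theta D(b_{k+1}-b_k)$$
has norm at most $(\beta+1/100+O(\beta^3))\mu|\xi_k|\le\mu|\xi_{k+1}|$. This proves (6) for $k+1$. It also shows $h_{k+1}-h_k=O(\mu|\xi_k|)$, and (7) follows because $\mu|\xi_k|=O_\beta(\theta^2r_k)$.

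The factor $e^{\mathrm j\theta}$ in (2) adds $\theta$ to $\phi$ and leaves $r$ and $w$ unchanged. For the other terms we use the differentials
$$\delta\log S=\frac{\xi_1\,\delta\xi_1-\xi_2\,\delta\xi_2}{S^2},\qquad \delta w=\frac{\delta\xi_2}{\beta S}-w\,\delta\log S.$$
The direction $\delta\xi=M\xi$ yields
$$\delta\log S=\beta^2\omega w^2,\qquad \delta w=\mathrm j-\omega w+O(\beta^2).$$
The remainder in (2) is $O(\beta^3\mu|\xi_k|)$, and so it changes $\log S$ by $O(\beta^3\mu)$ and $w$ by $O(\beta^2\mu)$. Second-order terms are $O_\beta(\mu^2)$. This proves (8).

Now take the direction $\delta\xi=b$, and suppose first that $\sin\phi=0$. Then $S^2$ is real, which means $a_1b_1=a_2b_2$. By (4), $b_1=O(\beta^2|S|)$ and $b_2=\beta SY$. Hence
$$\delta\log S=\mathrm j\,\frac{b_1^2-b_2^2}{S^2}$$
is purely imaginary and of size $O(\beta^2)$, while $\delta w=Y+O(\beta^2)$. These derivatives are smooth in $(w,\phi)$ and independent of $r$, so they change by $o(1)$ when $\sin\phi=o(1)$. All remaining contributions of (2) to $\log S$ and $w$ are $o(\theta)$. This proves (9). In both cases the phase advances by $\theta(1+O(\beta^2))$. ∎

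## B Proof of Thm. 4.1

We begin with the two agents in (1). The initial state is given by
$$w_0=\frac{\mathrm j}{\omega}=\frac{0.01+\mathrm j}{1.0001},\qquad \phi_0=0,\qquad h_0=-\theta Db_0,$$
where $r_0$ is chosen such that $R^2=|\xi_0|^2+|h_0|^2$. Thus $r_0=(1+O(\beta^2))\beta R$. We set
$$\lambda_k=\Delta^d_k/\theta,\qquad \ell_k=\log(H_k/\lambda_k^2).$$
For $c\le\beta/4$, condition (3) implies $r_0\ge2\lambda_0$ and $H_0\ge2\lambda_0^2$.

Call round $k$ *full* if all three nodes transmit. Call it a *skip* if round $k-1$ is full, agent 1 transmits and agent 2 does not. In a skip, the server may or may not transmit. We define five barrier functions,
$$\psi^1=X-\tfrac1{200},\qquad \psi^2=\tfrac32-X,\qquad \psi^3=1-Y+\beta X,$$
$$\psi^4=Y-0.98+\beta X,\qquad \psi^5=\log\frac{r}{0.53\,\lambda}+\beta^3X.$$

**Proposition B.1.** *Every round $k$ is full or a skip, and it satisfies (6), $\psi^1_k,\dots,\psi^5_k\ge0$ and $\ell_k\ge-2\sqrt\theta$.*

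*Proof.* The claim holds for $k=0$. Assume that it holds up to round $k$. The barrier inequalities and Lemma A.2 give $|w_k|\le1.9$ and
$$0.9\,r_k^2\le H_k\le5.6\,r_k^2,\qquad \min\{|a_k|,|b_k|\}\ge0.97\,r_k,\qquad r_k\ge0.529\,\lambda_k.\tag{10}$$
Furthermore, $|e_k|\le\Delta^d_k/2+\Delta^z_k\le\theta\lambda_k\le\theta|\xi_k|$. The same holds in all earlier rounds. Lemma A.3 therefore applies, and it yields (6) for $k+1$.

*Step 1: The round after a full round.* Let round $k$ be full, so that $e_k=0$. By (7), agent $i$ compares its threshold with
$$\theta\,(|b_k|^2+2a_{k,i}^2)^{1/2}+O_\beta(\theta^2r_k).$$
For agent 1, this is at least $\theta r_k/(2\beta)>\Delta^d_k\ge\Delta^d_{k+1}$, so it transmits. For agent 2, the leading term is $\theta\sqrt{Q_k}$. Since $Q_k\ge0.9r_k^2$ and $\xi_{k+1}-\xi_k=O_\beta(\theta r_k)$, its test takes the form
$$\text{round }k+1\text{ is a skip}\iff(1+O_\beta(\theta))\,Q_{k+1}\le\lambda_{k+1}^2.\tag{11}$$

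Whenever both agents transmit in round $k+1$, regardless of the type of round $k$, (7) and (10) give
$$|z_{k+1}-\hat z_k|=|a_{k+1}-a_k-e_k|=\theta|b_k|+O_\beta(\theta^2r_k)>\Delta^d_k/2\ge\Delta^z_{k+1}.\tag{12}$$
The server then transmits as well. Hence round $k+1$ is full or a skip.

Suppose it is a skip. If the server transmits, $-2e_{k+1}$ consists of the first two coordinates of $d^2_{k+1}-d^2_k$. If it does not, $e_{k+1}=a_k-a_{k+1}$. By (7), every skip therefore satisfies
$$e_{k+1}=\nu\theta b_{k+1}+O_\beta(\theta^2r_{k+1}),\qquad \nu\in\{1/2,1\}.\tag{13}$$

*Step 2: The round after a skip.* Let round $k$ be a skip. Step 1, applied to round $k-1$, and the bound on $\ell_k$ give
$$(1-o(1))\lambda_k^2\le H_k\le Q_k\le(1+o(1))\lambda_k^2.\tag{14}$$
By (5) and (10), we conclude that $\sin\phi_k=o(1)$ and $r_k=O(\lambda_k)$. Together with (13), this shows that (9) applies. Moreover, (4) gives $|a_{k,1}|\ge r_k/(2\beta)$ and $|a_{k,2}|\ge r_k/300$.

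The third coordinate in (7) now forces agent 1 to transmit. Agent 2 tests the vector
$$d^2_{k+1}-d^2_{k-1}=\theta\big((\nu-2)b_k,\ 2\sqrt2\,a_{k,2}\big)+O_\beta(\theta^2r_k).$$
Its squared norm is at least $\theta^2(Q_k+6a_{k,2}^2-o(r_k^2))$, which exceeds $\theta^2\lambda_k^2$ by (14). So agent 2 transmits, and round $k+1$ is full by (12).

*Step 3: The barriers.* The transition from $k$ to $k+1$ follows (8) if round $k$ is full and (9) if it is a skip. As $\lambda_{k+1}\le\lambda_k$, no barrier decreases by more than $o(1)$. It thus suffices to show that a barrier with value in $[0,\beta]$ does not decrease. We drop the index $k$.

In a skip, (9) increases $X$ by at least $0.4\,\theta$, while $Y$ changes by $O(\beta^2\theta)$ and $\log r$ by $o(\theta)$. Hence $\psi^1,\psi^3,\psi^4$ and $\psi^5$ increase. A skip with $\psi^2\le\beta$ cannot occur. It would give $H\ge0.529^2\cdot5.4\,\lambda^2>1.5\,\lambda^2$, in contradiction with (14).

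In a full round, we use (8) and check the barriers in turn.

- If $\psi^1\le\beta$, it changes by at least $\mu\,(-0.005+0.0098-O(\beta))>0$.
- If $\psi^2\le\beta$, it changes by at least $\mu\,(1.5-0.01-O(\beta))>0$.
- If $\psi^3\le\beta$, then $Y=1+O(\beta)$, and it changes by at least $\mu\,(1/20000-O(\beta))>0$.
- If $\psi^4\le\beta$, then $Y=0.98+O(\beta)$, and it changes by at least $\mu\,(0.02-0.015-O(\beta))>0$.

Finally, if $\psi^5\le\beta$, then $r=(0.53+O(\beta))\lambda$. The bound $\ell\ge-2\sqrt\theta$ forces $2X^2+Y^2\ge3.5$. Therefore
$$X^2-Y^2-\frac{XY}{50}=\frac{2X^2+Y^2}2-\frac32Y^2-\frac{XY}{50}\ge1.75-1.5-0.03-O(\beta),$$
and $\psi^5$ changes by at least $\mu\beta^2(0.22-O(\beta))>0$.

*Step 4: The bound on $\ell$.* By Lemma A.2 and the barrier inequalities,
$$Y\,\partial_X\log\eta=\frac{4XY}{\eta}+O(\beta^2)\ge0.003.$$
Consequently, (8) and (9) give, for all $l\le k$,
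$$\log\frac{H_{l+1}}{H_l}\ge\begin{cases}\theta/1000&\text{if round }l\text{ is a skip},\\ -O(\mu)&\text{if round }l\text{ is full}.\end{cases}\tag{15}$$
The thresholds do not increase, so $\ell_{l+1}-\ell_l$ satisfies the same bounds.

Let $k_0\le k$ be the last round with $\ell_{k_0}\ge-\sqrt\theta$, which exists because $\ell_0>0$. Divide the rounds $k_0+1,\dots,k$ into blocks of length $W=\lceil10/\theta\rceil$ and a shorter remainder. Within a block, the phase advances by more than $4$, in steps of at most $2\theta$. The block thus contains at least $\theta^{-2/3}-1$ consecutive rounds $l$ with $|\sin\phi_l|\le\theta^{1/3}$. For these rounds, (5) and $\ell_l<-\sqrt\theta$ give
$$(1+O_\beta(\theta))\,Q_l\le(1+O_\beta(\theta^{2/3}))\,e^{-\sqrt\theta}\lambda_l^2<\lambda_l^2.$$
By (11), no two consecutive ones among them are full. The block therefore contains at least $\theta^{-2/3}/3$ skips, and its increments of $\ell$ sum to at least
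$$\frac{\theta^{1/3}}{3000}-O(W\mu)=\frac{\theta^{1/3}}{3000}-O_\beta(\theta)>0.$$
Round $k_0$ and the remainder lower $\ell$ by at most $O(W\mu)=O_\beta(\theta)$. Hence $\ell_{k+1}\ge-\sqrt\theta-O_\beta(\theta)\ge-2\sqrt\theta$, and the induction is complete. ∎

*Proof of (a).* Suppose that rounds $1,\dots,K$ contain $P\ge1$ skips, and let $k$ be the last of them. By (9) and (14), we have $H_{k+1}\le2\lambda_k^2\le H_0$. Summing (15) over $l=0,\dots,k$ yields
$$0\ge\frac{P\theta}{1000}-O(\mu K).$$
Only skips save messages, so $s_K\le P/K=O(\mu/\theta)=O(\theta/\beta^3)$. Since $\beta$ is an absolute constant, this is the claim.

*Proof of (b).* Agent 1 always transmits, so (10) gives
$$|z_k|\ge|a_k|-\Delta^d_k/2\ge0.96\,r_k\ge\lambda_k/2.\tag{16}$$

*Proof of (c).* By (9), the quantity $\log r+\beta^3X$ increases in a skip. In a full round it decreases by at most $1.001\,\mu\beta^2$. This follows from (8), because $Y^2+XY/50-X^2\le1.0001\,Y^2$ and $Y\le1+O(\beta)$. With (16), we obtain
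$$|z_k|\ge\tfrac12\beta R\,\exp(-1.001\,\mu\beta^2k).$$

Under full communication, $e_k=0$ for all $k$. Since $\omega w_0=\mathrm j$, the first two lines of (8) give
$$|w_{k+1}-w_0|\le(1-\mu/2)|w_k-w_0|+O(\beta^2\mu).$$
By induction, Lemma A.3 applies in every round and $w_k=w_0+O(\beta^2)$. The bracket in the last line of (8) is then $\operatorname{Re}(\omega w_0^2)+O(\beta)=-1/1.0001+O(\beta)$. Standard ADMM thus satisfies
$$|z_k|\le2R\,\exp(-0.999\,\mu\beta^2k).$$

To reach the accuracy $\varepsilon R$, the event-based method needs at least $\log(\beta/(2\varepsilon))/(1.001\mu\beta^2)$ rounds. Standard ADMM needs at most $1+\log(2/\varepsilon)/(0.999\mu\beta^2)$ rounds. The ratio exceeds $0.995$ once $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on $\beta$. By (a), the event-based method sends at least 99.9% of the possible messages in these rounds if $\theta$ is small. This proves (c).

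*Reduction to the stated form.* For even $N$, take $N/2$ copies of each agent. Copies make identical decisions, so $z_k$, $s_K$ and $R$ are unchanged.

If $N$ is a multiple of four, let $\Pi=\operatorname{diag}(1,1,-1)$ and set $g=0$. Give half of the copies of agent $i$ the objective $f^i(\Pi x)$ and the initial state $\Pi d^i_0$. By induction, $\Pi\hat z_k=\hat z_k$, and these copies have the iterates $\Pi d^i_k$ and transmit together with agent $i$. Averaging then cancels the third coordinate, which reproduces the projection onto the plane.

Finally, replace each $f^i(x)$ by $f^i(x+z_0)+\rho\,(u_0^i)^\top x$. The server's update is linear in both cases. Hence $x^i_k-z_0$, $z_k-z_0$, $u^i_k-u^i_0$ and $d^i_k-d^i_0$ are the iterates of the new problem started from zero. All trigger decisions and all distances to the solution are preserved. ∎

## C Proof of Thm. 4.2

We use the Douglas–Rachford form of ADMM (Eckstein & Bertsekas, 1992) on $(\mathbb R^n)^N$, with the inner product that induces $\|\cdot\|$. A vector $z\in\mathbb R^n$ is identified with $(z,\dots,z)$. Let
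$$F(x)=\frac1{N\rho}\sum_if^i(x^i),$$
and let $G$ equal $g/(N\rho)$ on such consensus vectors and $+\infty$ elsewhere. Then $F$ is convex and $q$-smooth with $q=L/\rho$. With each state $d$ we associate
$$z=\operatorname{prox}_G(d),\quad u=d-z,\quad x=\operatorname{prox}_F(z-u),\quad v=x-z,\quad y=-u-v,$$
so that $u\in\partial G(z)$ and $y=\nabla F(x)$. A round of standard ADMM and the Lagrangian are given by
$$\mathcal Td=d+v,\qquad \mathcal L(d)=F(x)+G(z)+\langle u,v\rangle.$$

The event-based method performs the update
$$d_{k+1}=\tfrac12d_k+\tfrac12(2\operatorname{prox}_F-I)(2\hat z_k-d_k).$$
This equals $\mathcal Td_k$ if $e_k=\hat z_k-\operatorname{prox}_G(d_k)$ vanishes. Proximal maps and their reflections are nonexpansive, so the trigger rule implies
$$\|d_{k+1}-\mathcal Td_k\|\le\|e_k\|\le|\hat z_k-z_k|+\frac1N\sum_i|\hat d^i_k-d^i_k|\le\Delta\sigma_k.\tag{17}$$

For two states $d$ and $d'$, we write $\delta v=v'-v$, and likewise for the other variables.

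**Lemma C.1.** *Any two states satisfy*
$$\|\mathcal Td'-\mathcal Td\|^2+\|\delta v\|^2+\tfrac2q\|\delta y\|^2\le\|\delta d\|^2,\tag{18}$$
$$\mathcal L(d')-\mathcal L(d)\le\langle v,\delta u\rangle-\langle v',\delta x\rangle\le(\|v\|+\|v'\|)\,\|\delta d\|.\tag{19}$$

*Proof.* Cocoercivity of $\nabla F$ and monotonicity of $\partial G$ give
$$\tfrac1q\|\delta y\|^2\le\langle\delta x,\delta y\rangle+\langle\delta z,\delta u\rangle=-\langle\delta v,\delta d\rangle-\|\delta v\|^2,$$
which is (18). By convexity,
$$\mathcal L(d')-\mathcal L(d)\le\langle y',\delta x\rangle+\langle u',\delta z\rangle+\langle u',v'\rangle-\langle u,v\rangle.$$
Substituting $\delta z=\delta x-\delta v$ and $y'+u'=-v'$ gives the first inequality in (19). The second holds because $u$ and $x$ are nonexpansive functions of $d$. ∎

Let $v_l$ denote the residual $v$ of the state $\mathcal T^ld$. By (18), the sequence $\|v_l\|$ is nonincreasing. We set $p=\lceil q\rceil+2$ and $\Lambda=3\sqrt p+2$, and define
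$$\Phi(d)=\frac1p\sum_{l=0}^{p-1}\mathcal L(\mathcal T^ld)-\mathcal L(d_*)+\frac32\sum_{l=0}^{p-1}\|v_l\|^2.$$

**Lemma C.2.** *The function $\Phi$ is nonnegative, vanishes at $d_*$, and satisfies*
$$\Phi(\mathcal Td)\le\Phi(d)-\tfrac12\|v\|^2,\tag{20}$$
$$\Phi(d')\le\Phi(d)+\Lambda\|v\|\,\|\delta d\|+\tfrac52\|\delta d\|^2.\tag{21}$$

*Proof.* First take $d'=\mathcal Td$. Then $\delta u=-\delta v-\delta y$ and $\delta x=2v'-v+\delta y$, so (19) becomes
$$\mathcal L(\mathcal Td)-\mathcal L(d)\le\|v\|^2-2\|v'\|^2-\langle v+v',\delta y\rangle.$$
The last term is at most $2\|v\|\|\delta y\|\le\frac12\|v\|^2+2\|\delta y\|^2$. By (18), we have $2\|\delta y\|^2\le q(\|v\|^2-\|v'\|^2)$. Hence
$$\mathcal L(\mathcal Td)-\mathcal L(d)\le-\tfrac12\|v\|^2+p\,(\|v\|^2-\|v'\|^2).$$
Averaging this inequality over the states $d,\dots,\mathcal T^{p-1}d$ yields
$$\Phi(\mathcal Td)-\Phi(d)\le-\frac1{2p}\sum_{l=0}^{p-1}\|v_l\|^2-\frac12\|v_0\|^2+\frac12\|v_p\|^2\le-\frac12\|v_0\|^2,$$
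which is (20).

Now let $d'$ be arbitrary. Applying (18) along both trajectories gives $\|\mathcal T^ld'-\mathcal T^ld\|\le\|\delta d\|$ and $\sum_l\|v_l'-v_l\|^2\le\|\delta d\|^2$. By the Cauchy–Schwarz inequality,
$$\sum_{l=0}^{p-1}\big(\|v_l'\|^2-\|v_l\|^2\big)\le2\sqrt p\,\|v\|\,\|\delta d\|+\|\delta d\|^2.$$
By (19), each difference $\mathcal L(\mathcal T^ld')-\mathcal L(\mathcal T^ld)$ is at most $(2\|v\|+\|\delta d\|)\|\delta d\|$. These two bounds prove (21).

The optimality condition for $z_*$ gives $\mathcal Td_*=d_*$, and so $\Phi(d_*)=0$. Taking $d'=d_*$ above shows that $v_l\to0$, and (19) gives $\mathcal L(\mathcal T^ld)\ge\mathcal L(d_*)-\|v_l\|\,\|d-d_*\|$. Therefore $\liminf_l\Phi(\mathcal T^ld)\ge0$, and (20) implies $\Phi(d)\ge0$. ∎

The slope in (21) grows with the residual. We remove this dependence by letting the undisturbed iteration run for an optimally chosen time.

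**Lemma C.3.** *The function*
$$V(d)=\min_{\tau=0,1,2,\dots}\Big[\Phi(\mathcal T^\tau d)+\tfrac12\tau\Delta^2\Big]$$
*is nonnegative, vanishes at $d_*$, is $\Lambda\Delta$-Lipschitz, and satisfies*
$$V(\mathcal Td)\le V(d)-\tfrac12\min\{\Delta^2,\|v\|^2\}.\tag{22}$$

*Proof.* Since $\Phi\ge0$ and $\Delta>0$, the minimum is attained at some $\tau$, and the first two claims are immediate. If $\tau\ge1$, using $\tau-1$ for the state $\mathcal Td$ gives $V(\mathcal Td)\le V(d)-\Delta^2/2$. If $\tau=0$, then (20) gives $V(\mathcal Td)\le V(d)-\|v\|^2/2$. This proves (22).

Comparing $\tau$ with $\tau+1$ and using (20) shows that $\|v_\tau\|\le\Delta$. We use the same $\tau$ for $d'$ and apply (21) at $\mathcal T^\tau d$. Since $\mathcal T$ is nonexpansive, this yields
$$V(d')-V(d)\le\Lambda\Delta\|\delta d\|+\tfrac52\|\delta d\|^2$$
for all pairs of states. Dividing the segment from $d$ to $d'$ into arbitrarily short pieces removes the quadratic term. ∎

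*Proof of Thm. 4.2.* We first show that transmissions require motion:
$$\|d_{k+1}-d_k\|\ge\Delta\,(1-\sigma_k-\sigma_{k+1}).\tag{23}$$
Suppose that $\Delta=\Delta^d$. At least a fraction $1-\sigma_k-\sigma_{k+1}$ of the agents transmit in both rounds, and each of them moves by more than $\Delta$. As $\|d\|\ge\frac1N\sum_i|d^i|$, (23) follows.

Suppose instead that $\Delta=\Delta^z$. If the server is silent in round $k+1$, the right-hand side of (23) is nonpositive. Otherwise,
$$\Delta<|\hat z_{k+1}-\hat z_k|\le\|d_{k+1}-d_k\|+\|e_k\|+\|e_{k+1}\|,$$
and (23) follows from (17).

By (17) and (23), the residual of $d_k$ has norm at least $\Delta(1-2\sigma_k-\sigma_{k+1})$. We combine (17), Lemma C.3 and the inequality $\max\{1-t,0\}^2\ge1-2t$ to obtain
$$V(d_{k+1})\le V(d_k)-\tfrac12\Delta^2\,(1-4\sigma_k-2\sigma_{k+1})+\Lambda\Delta^2\sigma_k.$$
We sum over $k=0,\dots,K-1$ and use $\sigma_0=0$, $V(d_K)\ge0$ and $V(d_0)\le\Lambda\Delta R$. This gives
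$$\frac K2\le(\Lambda+3)\sum_{k=1}^K\sigma_k+\frac{\Lambda R}\Delta,\qquad\text{and hence}\qquad s_K\ge\frac1{4(\Lambda+3)}-\frac R{2K\Delta}.$$
Finally, $p\le q+3$ implies $4(\Lambda+3)=12\sqrt p+20\le12\sqrt q+41$. ∎
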